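# The exact step size and convergence rate of Eco-PANDA on time-varying graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we ask what is lost when the local minimization in primarily averaged network dual ascent (PANDA) is replaced by one gradient step, as in Eco-PANDA. We determine the largest step size and the worst-case rate of Eco-PANDA to leading order in the condition number $\kappa=L/\mu$, constants included. If every $B$ rounds contract disagreement by a factor $\delta$, the step-size threshold is $\mu/\Gamma$, where $\Gamma=\frac12+\frac B2\frac{1+\delta}{1-\delta}$. With primal step $1/L$, the best dual step reduces the error by a factor $\mathrm e$ every $\kappa(\Gamma+2)$ iterations. The same formulas are exact on each reversible Markov network with symmetric weights, with $\Gamma$ replaced by an autocorrelation time. On poorly connected networks, linearization costs asymptotically nothing in the worst case. On some networks it makes the method arbitrarily faster.

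## 1. Introduction

We study $n$ agents that cooperate to solve
$$\min_{\bar x\in\mathbb R^p}\ \sum_{i=1}^n f_i(\bar x),\tag{1}$$
where $f_i$ is smooth, strongly convex and known only to agent $i$. The links between the agents change over time. The network need not be connected in any one round, but every $B$ consecutive rounds contract disagreement by a factor $\delta<1$. We write $\tau=B/(1-\delta)$ and let $\kappa$ denote the condition number.

DIGing [3] converges linearly in this setting by exchanging two vectors per iteration. PANDA [2] exchanges one vector, but solves a local problem at every iteration. Maros and Jaldén [1] replaced that problem by a gradient step and called the result Eco-PANDA. The step sizes they cover certify no fewer than order $\kappa^2/(1-\delta)^2$ iterations. They attribute the loss relative to PANDA to a shrinking of the admissible step size. This raises the question of how large the step can really be, and how much of the loss is real.

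Later work has concentrated on other methods. Omitting logarithms, gradient tracking needs $O(\kappa^{3/2}\tau^2)$ iterations [7]. The best accelerated single-loop bound we know for general $B$ is $O(\sqrt\kappa\,\tau^{3/2})$, with three vectors per iteration [5]. The optimal order $\sqrt\kappa\,\tau$ is attained with an inner consensus loop [5], or in a single loop when $B=1$ [6]. Numerical rate certificates are given in [9] for $B=1$ and in [4] for general $B$. Exact worst-case rates of gradient tracking were recently found for static graphs [8]. We know of no published closed-form rate with the correct leading constant for $B>1$.

We find such a rate for Eco-PANDA, without changing its iterates. It implies the bound $O(\kappa\tau)$, which has the optimal dependence on the network and improves on the single-loop bound of [5] when $\tau\gg\kappa$. Accelerated methods keep their advantage in $\kappa$. We also find the rate on individual random networks, including the type simulated in [1], and compare Eco-PANDA with PANDA.

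Section 2 states the results. Section 3 proves convergence, and Section 4 proves the matching lower bounds. Section 5 evaluates the formulas on examples, and Section 6 concludes.

## 2. Problem Formulation and Algorithm

Stack the agents' copies of $\bar x$ in $x\in\mathbb R^{np}$, and let $f(x)$ be the sum of the local objectives evaluated at these copies. Let $x^\star$ consist of $n$ copies of the solution of (1), and put $y^\star=\nabla f(x^\star)$. Matrices of size $n\times n$ act on $\mathbb R^{np}$ through the Kronecker product with $I_p$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the spectral norm.

The mixing matrix $W(k)$ is supported on the diagonal and on the links present at time $k$. It is nonnegative and doubly stochastic, so $\|W(k)\|\le1$. As in [1, 2], it need not be symmetric. Define
$$J=\tfrac1n\mathbf 1\mathbf 1^T,\qquad \Pi=I-J,\qquad \Phi(k,j)=W(k-1)\cdots W(j)\,\Pi,\qquad \Phi(j,j)=\Pi .$$

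**Assumption 1 (Joint spectrum property).** $\|\Phi(k+B,k)\|\le\delta<1$ for all $k\ge0$.

**Assumption 2 (Strong convexity and smoothness).** The function $f$ is $\mu$-strongly convex and $\nabla f$ is $L$-Lipschitz. We set $\kappa=L/\mu$.

**Algorithm 1 (Eco-PANDA [1]).** Choose $c>0$, $z_0=x_0$, and $y_0$ with $Jy_0=0$. For $k=0,1,\dots$, compute
$$\begin{aligned}
x_{k+1}&=x_k-\tfrac1\eta(\nabla f(x_k)-y_k),\\
z_{k+1}&=W(k)z_k+x_{k+1}-x_k,\\
y_{k+1}&=y_k-c\,(x_{k+1}-z_{k+1}).
\end{aligned}$$

Throughout, $\eta=\nu L$ for a fixed $\nu\ge1$. PANDA is obtained by replacing the first line with $x_{k+1}=\arg\min_x\{f(x)-\langle y_k,x\rangle\}$.

Let $\lambda(c)$ be the supremum of $\limsup_k|x_k-x^\star|^{1/k}$ over all $n$, $p$, initial points, and networks and objectives satisfying the two assumptions. The *cost* of the best step size is
$$T=\inf\{1/(1-\lambda(c)):\ c>0,\ \lambda(c)<1\}.$$
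For large $T$, this is the number of iterations needed per factor $\mathrm e$ of accuracy. Finally, define
$$\chi=\frac{1+\delta}{1-\delta},\qquad \Gamma=\frac{1+B\chi}{2},\qquad r(c,\gamma)=\min\Big\{\frac cL,\ \frac{\mu-c\gamma}{2\eta}\Big\}.$$

**Theorem 1 (Worst-case rate).** *Let Assumptions 1 and 2 hold, and put $r=r(c,\Gamma)$.*

*(a) For every $\sigma\in(0,1)$ there are $\kappa_0$ and $C$, depending only on $\sigma$ and $\nu$, such that for $\kappa\ge\kappa_0$ and $0<c\le(1-\sigma)\mu/\Gamma$,*
$$|x_k-x^\star|\le\frac Cc\,\big(1-(1-\sigma)r\big)^k\big(\eta|x_0-x^\star|+|y_0-y^\star|\big).$$

*(b) Fix $B$ and $\delta$, and let $\kappa\to\infty$. For a fixed ratio $c/\mu$, we have $\lambda(c)=1-(1+o(1))r$ if $c\Gamma<\mu$, and eventually $\lambda(c)>1$ if $c\Gamma>\mu$. Moreover,*
$$T=(1+o(1))\,\kappa(\Gamma+2\nu),$$
*and this is attained by $c=\mu/(\Gamma+2\nu)$.*

Part (a) is uniform in the network, and it gives the bound $O(\kappa\tau)$ for every $\kappa$. To see this, take $\sigma=\frac12$, $\nu=1$ and $c=\mu/(2\Gamma)$, and replace $L$ by $\max\{L,\kappa_0\mu\}$.

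On an individual network, $\Gamma$ is replaced by a quantity that can be much smaller. The next assumption covers static, periodic, independent and bursty links.

**Assumption 3 (Markov network).** $W(k)=W_{\xi(k)}$, where $\xi$ is a stationary irreducible Markov chain on a finite set. For some $j$, $\|\Phi(j,0)\|<1$ with positive probability.

Define the *memory matrix* and the *memory* of such a network by
$$M=\sum_{j\ge0}\mathbb E\,\Phi(j,0),\qquad \gamma=\max\{\langle Mu,u\rangle:\ u\perp\mathbf 1,\ |u|=1\}.\tag{2}$$
For a static symmetric $W$, the number $2\gamma-1$ is the largest integrated autocorrelation time of the associated random walk. For a fixed network, $\lambda(c)$ denotes the supremum of $\limsup_k(\mathbb E|x_k-x^\star|^2)^{1/(2k)}$ over objectives and deterministic initial points, and $T$ is defined from it as before.

**Theorem 2 (Rate on a given network).** *Let Assumptions 2 and 3 hold. Fix the network and $c/\mu$, and let $\kappa\to\infty$. If $c\gamma<\mu$, then*
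$$\lambda(c)\le1-(1+o(1))\,r(c,\gamma).$$
*If $M$ is normal, this holds with equality, and eventually $\lambda(c)>1$ when $c\gamma>\mu$.*

If the weights are symmetric and $\xi$ is reversible, then $M$ is symmetric, because transposition reverses the order of the factors in $\Phi(j,0)$.

We can now answer the opening question. Let $T_{\rm P}$ denote the cost of PANDA, defined in the same way as $T$.

**Theorem 3 (The price of linearization).** *Let $\nu=1$.*

*(a) In the worst case under Assumptions 1 and 2,*
$$\limsup_{\kappa\to\infty}\frac T{T_{\rm P}}\le\frac{\Gamma+2}H,\qquad H=\max\Big\{\frac{(B-2)\chi}2,\ \frac1{1-\delta^{1/B}}\Big\}.$$
*This bound never exceeds $9/2$, and it is at most $1+o(1)$ as $\Gamma\to\infty$.*

*(b) For every $\delta\in(0,1)$ there is a two-agent network of period three, with symmetric weights, on which $\limsup_{\kappa\to\infty}T/T_{\rm P}\le8(1-\delta)$.*

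Both comparisons count iterations, so PANDA is charged nothing for solving its local problems.

## 3. Proof of convergence

We translate $x$, $z$ and $y$ and subtract an affine function from $f$, so that $x^\star=y^\star=0$ and $f(0)=0$. We then divide $f$, $y$ and $c$ by $\eta$. From now on,
$$\eta=1,\qquad L=1/\nu\le1,\qquad \mu=1/(\nu\kappa),$$
so large $\kappa$ means small $\mu$. Put
$$g_k=\nabla f(x_k),\quad q_k=\Pi x_k,\quad e_k=\Pi z_k,\quad d_0=x_0,\quad d_k=x_k-x_{k-1}\ \ (k\ge1).$$

**Lemma 1 (Equivalent iterates).** *For $k\ge0$ we have $Jy_k=0$, $d_{k+1}=y_k-g_k$ and $e_k=\sum_{j\le k}\Phi(k,j)d_j$. For $k\ge1$ we have $y_k=y_{k-1}-c(q_k-e_k)$ and*
$$(d_{k+1}-d_k)+(g_k-g_{k-1})+c\,q_k=c\,e_k.\tag{3}$$

*Proof.* Since $JW(k)=J$ and $z_0=x_0$, induction gives $Jz_k=Jx_k$. Hence $x_k-z_k=q_k-e_k$ and $Jy_k=0$. Applying $\Pi$ to the update of $z$ gives $e_k=W(k-1)e_{k-1}+\Pi d_k$, with $e_0=\Pi d_0$. Subtracting two consecutive updates of $x$ gives (3). ∎

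Equation (3) describes an oscillator with velocity $d$ and stiffness $c$. The curvature of $f$ supplies friction of at least $\mu$. We show that the tracking error $e$ cancels at most $c\Gamma$ of this friction. The small gain argument in [1] multiplies norm bounds along a long cycle of arrows. We use two arrows, $d\to e$ and $e\to d$, and keep the inner product $\langle e,d\rangle$ in both.

For sequences, write $\langle e,d\rangle_K=\sum_{k=0}^K\langle e_k,d_k\rangle$ and $\|d\|_K^2=\langle d,d\rangle_K$.

**Lemma 2 ($d\to e$).** *Let $d$ be any sequence and let $e_k=\sum_{j\le k}\Phi(k,j)d_j$. Then $\langle e,d\rangle_K\ge\frac12\|\Pi d\|_K^2$. Under Assumption 1,*
$$\|e\|_K\le2\Gamma\|d\|_K,\qquad \langle e,d\rangle_K\le\Gamma\|d\|_K^2 .$$

The last inequality is a variance bound for the random walk with transition matrices $W(k)$. For $B=1$ it corresponds to [10, Proposition 13]. Related bounds for homogeneous chains appear in [11].

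*Proof.* We may assume $d=\Pi d$. With $e_{-1}=0$, we have $|e_k-d_k|\le|e_{k-1}|$, so
$$2\langle e_k,d_k\rangle-|d_k|^2=|e_k|^2-|e_k-d_k|^2\ge|e_k|^2-|e_{k-1}|^2 .$$
Thus the quadratic form $\Lambda(d)=2\langle e,d\rangle_K-\|d\|_K^2$ is nonnegative. This proves the first claim, and it shows that $\sqrt\Lambda$ is a seminorm.

Under Assumption 1, $\|\Phi(k,j)\|\le\delta^{\lfloor(k-j)/B\rfloor}$. Young's convolution inequality gives $\|e\|_K\le\tau\|d\|_K\le2\Gamma\|d\|_K$.

Write $d=\sum_{l=0}^{B-1}d^{(l)}$, where $d^{(l)}$ is supported on the times congruent to $l$ modulo $B$. Then
$$\Lambda(d^{(l)})\le\sum_{j,k\equiv l}\delta^{|k-j|/B}|d_j||d_k|\le\chi\|d^{(l)}\|_K^2 .$$
The triangle and Cauchy–Schwarz inequalities give $\Lambda(d)\le B\chi\|d\|_K^2$, which is the last claim. ∎

For the second arrow, fix $\sigma\in(0,1)$. Let $\gamma\ge\frac12$ be any number with $c\gamma\le(1-\sigma)\mu$, and put
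$$r=r(c,\gamma),\qquad s=(2-\sigma)r,\qquad \omega=\mu^{1/4}.$$
These choices imply
$$c\le2\mu,\qquad \sigma c/4\le r\le\nu c,\qquad s\le\mu.\tag{4}$$
We use the energy
$$V_k=F_k+(c-2r)Q_k+c\,\omega^{-2}N_k,$$
where
$$\begin{aligned}
F_k&=|d_{k+1}|^2+2c\langle d_{k+1},q_k\rangle+c|q_k|^2,\\
Q_k&=f(x_k)-\langle y_k,x_k\rangle,\\
N_k&=|y_k|^2+c|x_{k+1}|^2 .
\end{aligned}$$
We compare it with $U_k=|d_{k+1}|^2+c|q_k|^2+c\,\omega^{-2}N_k$.

**Lemma 3 ($e\to d$).** *There are $\mu_0,\beta,C_1>0$, depending only on $\sigma$ and $\nu$, such that the following holds for $\mu\le\mu_0$. For $k\ge0$, $\frac12U_k\le V_k\le2U_k$. For $k\ge1$,*
$$\begin{aligned}(1+s)V_k-V_{k-1}\le{}&2c\big(\langle e_k,d_k\rangle-\gamma|d_k|^2\big)+C_1\omega\frac c\gamma|e_k|^2\\&-\beta\big(\mu|d_k|^2+|d_{k+1}-d_k|^2\big).\end{aligned}\tag{5}$$

Here $F$ is the energy of the oscillator. The Lagrangian $Q$ transfers dissipation from the velocity to the position, and $N$ controls the slow motion in directions of large curvature. The use of function values in such an energy is standard; see [13].

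*Proof.* Implied constants depend only on $\sigma$ and $\nu$. Drop the index $k$ and write
$$v=d_{k+1},\quad \Delta=g_k-g_{k-1},\quad u=\Delta-ce,\quad a=\langle g,x\rangle,\quad b=\langle\Delta,d\rangle,$$
and $D=f(x_k)-f(x_{k-1})-\langle g_{k-1},d\rangle$. By Lemma 1, $y=g+v$ and $v=d-u-cq$.

Strong convexity gives $0\le f(x)\le a$, $0\le D\le b$, $a\ge\mu|x|^2$ and $b\ge\mu|d|^2$. We also use [12, Theorem 2.1.12], which states that
$$|\nabla f(x)-\nabla f(x')|^2+\mu L|x-x'|^2\le(L+\mu)\langle\nabla f(x)-\nabla f(x'),x-x'\rangle .$$
Applying it with the Lipschitz constants $L$ and $1$, respectively, gives
$$|g|^2/L+\mu|x|^2\le(1+\nu\mu)a,\qquad |\Delta|^2+\mu|d|^2\le(1+\mu)b.\tag{6}$$

*Step 1: comparison with $U$.* The cross term in $F_k$ is $O(\sqrt c\,U_k)$. We have $Q_k=f(x)-a-\langle v,x\rangle$ and $a=\langle y,q\rangle-\langle v,x\rangle$. Therefore
$$c|Q_k|\le c|y||q|+2c|v|(|x_{k+1}|+|v|)=O(\omega U_k).$$
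By (4), $V_k=(1+O(\omega))U_k$.

*Step 2: increments.* Using $q_{k-1}=q-\Pi d$, we obtain
$$F_k=|d-u|^2+c(1-c)|q|^2,\qquad F_{k-1}=|d|^2+c|q|^2-c|\Pi d|^2 .$$
Lemma 1 gives $Q_k-Q_{k-1}=D-|d|^2+c|q|^2-c\langle e,q\rangle$. Since $|\Pi d|\le|d|$, the increment of $F+(c-2r)Q$ is at most
$$2c\langle e,d\rangle-2b+|u|^2+2r|d|^2-2rc|q|^2+(c-2r)(D-c\langle e,q\rangle).\tag{7}$$
Next, $|y_k|^2-|y_{k-1}|^2\le-2c\langle y,x-e\rangle$ and $|x_{k+1}|^2-|x_k|^2=2\langle v,x\rangle+|v|^2$. Hence
$$N_k-N_{k-1}\le-2ca+2c\langle y,e\rangle+c|v|^2.\tag{8}$$

*Step 3: small terms.* Put
$$R_0^2=b+c^2|q|^2+c^2a/\omega^2,\qquad R^2=R_0^2+(c/\gamma)|e|^2 .$$
By (3), (4), (6) and $c\gamma\le\mu$,
$$\begin{gathered}
|\Delta|,\ |u|,\ c|q|,\ \sqrt\mu\,|d|,\ \sqrt\mu\,|v|=O(R),\\
c|g|,\ c|y|,\ c\sqrt\mu\,|x|=O(\omega R),\qquad c|e|,\ c|d|,\ c|v|=O(\omega^2R).
\end{gathered}$$
In (7), it follows that $|u|^2=|\Delta|^2+O(\omega R^2)$ and that the last term is $O(\omega R^2)$. Since $s=O(c)$, we also have
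$$sF_k\le s|d|^2+sc|q|^2+O(\omega R^2),\qquad s(c-2r)Q_k=O(c^2a+c^2|v||x|)=O(\omega R^2).$$
Substituting $y=g+v$ and $x_{k+1}=x+v$ in $sN_k$ and using (8), we get
$$\begin{aligned}\frac c{\omega^2}\big((1+s)N_k-N_{k-1}\big)&\le\frac c{\omega^2}\big(-2ca+s|g|^2+sc|x|^2\big)+O(\omega R^2)\\&\le-\frac{\sigma c^2a}{\omega^2}+O(\omega R^2).\end{aligned}$$
The second inequality uses $s|g|^2+sc|x|^2\le(2-\sigma)c\,(|g|^2/L+\mu|x|^2)$ and (6).

*Step 4: collecting terms.* We have shown that
$$\begin{aligned}(1+s)V_k-V_{k-1}\le{}&2c\langle e,d\rangle-2b+|\Delta|^2+(4-\sigma)r|d|^2\\&-\sigma rc|q|^2-\sigma c^2a/\omega^2+O(\omega R^2).\end{aligned}$$
The definition of $r$ gives $(4-\sigma)r\le2\mu-2c\gamma-\sigma^2\mu/2$. Together with (6) and $\mu|d|^2\le b$, this yields
$$-2b+|\Delta|^2+(4-\sigma)r|d|^2\le-2c\gamma|d|^2-\sigma^2b/2+\mu b .$$
By (4), therefore,
$$(1+s)V_k-V_{k-1}\le2c(\langle e,d\rangle-\gamma|d|^2)-\sigma^2R_0^2/4+O(\omega R^2).$$
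Finally, (3) gives $\mu|d|^2+|v-d|^2=O(R_0^2+\mu(c/\gamma)|e|^2)$. This proves (5) for small $\mu$. ∎

With both arrows in place, we close the loop.

*Proof of Theorem 1(a).* Take $\gamma=\Gamma$, and put $\hat d_k=(1+s)^{k/2}d_k$ and $\hat e_k=(1+s)^{k/2}e_k$. Then $\hat e$ is the output in Lemma 2 for the input $\hat d+\hat u$, where
$$\hat u_0=0,\qquad \hat u_k=(\sqrt{1+s}-1)W(k-1)\hat e_{k-1}.$$
We have $\|\hat u\|_K\le\frac s2\|\hat e\|_K$, and $s\Gamma\le2\nu\mu\le\frac12$ for small $\mu$. Lemma 2 and linearity give
$$\|\hat e\|_K\le4\Gamma\|\hat d\|_K,\qquad \langle\hat e,\hat d\rangle_K\le(1+8\nu\mu)\Gamma\|\hat d\|_K^2 .$$
Multiply (5) by $(1+s)^k$ and sum over $1\le k\le K$. Accounting for the missing term $k=0$ and using $c\Gamma\le\mu$, we obtain
$$(1+s)^{K+1}V_K\le(1+s)V_0+O(|x_0|^2)+\mu(16\nu\mu+16C_1\omega-\beta)\|\hat d\|_K^2 .$$
The last term is nonpositive for small $\mu$. Lemma 3 gives $V_0=O(|x_0|^2+|y_0|^2)$ and $c^2|x_{K+1}|^2\le2V_K$. The claim follows because $(1+s)^{-1/2}\le1-(1-\sigma)r$ for small $r$. ∎

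For a Markov network we also use the last term of (5), which says that the velocity changes slowly. We average over the network with a Poisson equation, a standard device in stochastic approximation [14].

*Proof of the upper bound in Theorem 2.* Constants may now depend on the network. Let $\mathcal F_k$ be generated by $\xi(-1),\dots,\xi(k-1)$. Then $e_k$ and $d_{k+1}$ are $\mathcal F_k$-measurable.

From every state, a contracting product occurs within a bounded time with probability bounded below. Hence, for some $\theta<1$,
$$\mathbb E\big[\|\Phi(k+j,k)\|^2\mid\mathcal F_k\big]=O(\theta^j).\tag{9}$$
Thus the series (2) converges. For small $s$, Minkowski's inequality gives
$$\mathbb E\|\hat e\|_K^2=O(\mathbb E\|\hat d\|_K^2),\tag{10}$$
with the same weights as above. Apply the first claim of Lemma 2 to a constant sequence, take expectations, divide by $K$ and let $K\to\infty$. This shows $\gamma\ge\frac12$, so Lemma 3 applies for every sufficiently small $\sigma$.

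The matrix $M_k=\sum_{j\ge k}\mathbb E[\Phi(j,k)\mid\mathcal F_k]$ is a function of $\xi(k-1)$ with mean $M$. It satisfies
$$M_{k-1}=\Pi+\mathbb E[M_kW(k-1)\mid\mathcal F_{k-1}].$$
Because the chain is finite and irreducible, there is also a matrix function $\Theta_k$ of $\xi(k-1)$ with
$$\Theta_{k-1}=\mathbb E[\Theta_k+M_k-M\mid\mathcal F_{k-1}].$$
Define $\psi_k(u)=\langle(M_k-\Pi)e_k,u\rangle+\langle\Theta_ku,u\rangle$. These two identities and $e_k=W(k-1)e_{k-1}+\Pi d_k$ give
$$\mathbb E[\langle e_k,d_k\rangle+\psi_k(d_k)\mid\mathcal F_{k-1}]=\langle Md_k,d_k\rangle+\psi_{k-1}(d_k).\tag{11}$$

Put $\tilde V_k=V_k+2c\,\psi_k(d_{k+1})$. The matrices $M_k$ and $\Theta_k$ are bounded, and $c,s=O(\mu)$. For small $\mu$, Young's inequality therefore gives
$$2c\,|(1+s)\psi_k(d_{k+1})-\psi_k(d_k)|\le\beta|d_{k+1}-d_k|^2+O(\mu^2)(|e_k|^2+|d_k|^2),$$
as well as $\tilde V_K\ge\frac12V_K-O(\mu^2)|e_K|^2$. Combining the first of these bounds with (5), (11) and $\langle Md_k,d_k\rangle\le\gamma|d_k|^2$, we get
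$$\mathbb E[(1+s)\tilde V_k-\tilde V_{k-1}]\le-\tfrac12\beta\mu\,\mathbb E|d_k|^2+O(\omega\mu)\,\mathbb E|e_k|^2 .$$
Multiply by $(1+s)^k$ and sum. By (10), all terms in $e$, including the terminal one, are absorbed for small $\mu$. Hence $(1+s)^K\mathbb EV_K$ is bounded, and $\lambda(c)\le1-(1-\sigma)r$. The claim follows because $\sigma$ can be arbitrarily small. ∎

## 4. Proof of tightness

Each of the two terms in $r(c,\gamma)$ is forced by a quadratic objective. For a fixed network, let $\lambda_h(c)$ be the mean-square rate for $p=1$ and $f(x)=\frac h2|x|^2$, maximized over initial points.

**Lemma 4 (Quadratic objectives).** *Let Assumption 3 hold, and let $m$ be an eigenvalue of $M$ on $\mathbf 1^\perp$. As $c\to0$:*

*(i) $\lambda_h(c)\ge1-c/h-o(c)$ for fixed $h\in(0,1]$;*

*(ii) $\lambda_h(c)\ge1-\frac12(h-c\operatorname{Re}m)-o(c)$, uniformly for bounded $h/c$.*

*Proof.* Take $x_0=0$ and $y_0\perp\mathbf 1$, so that all iterates lie in $\mathbf 1^\perp$. We use the first-moment equations of a Markov jump system [15]. Let $X_k$ have the blocks $\mathbb E[x_k1_{\{\xi(k)=i\}}]$, and define $Y_k$ and $Z_k$ likewise.

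Let $P$ and $\pi$ be the transition matrix and stationary law of $\xi$. Put $(\mathcal PX)_j=\sum_iP_{ij}X_i$ and $\mathcal W=\operatorname{diag}(W_i)$. Then $X_0=Z_0=0$, $Y_0=\pi\otimes y_0$, and
$$\begin{aligned}
X_{k+1}&=\mathcal P((1-h)X_k+Y_k),\\
Z_{k+1}&=\mathcal{PW}Z_k+X_{k+1}-\mathcal PX_k,\\
Y_{k+1}&=\mathcal PY_k-c(X_{k+1}-Z_{k+1}).
\end{aligned}$$
By (9), the spectral radius of $\mathcal{PW}$ is less than one.

The vectors $y_k$ and $z_k$ are linear combinations of $x_{k-1},x_k,x_{k+1}$. Hence $\hat X=\sum_kX_k\zeta^{-k}$ and the other two transforms converge for $|\zeta|>\lambda_h(c)$. For such $\zeta$ near $1$, elimination gives
$$\Big[(\zeta-\mathcal P)(\zeta-(1-h)\mathcal P)+c\zeta\mathcal P\big(I-(\zeta-\mathcal{PW})^{-1}(\zeta-\mathcal P)\big)\Big]\hat X=\zeta\,\pi\otimes y_0.\tag{12}$$

Split the space into the $\mathcal P$-invariant subspaces $E_0=\{\pi\otimes u\}$ and $E_1=\{X:\sum_iX_i=0\}$. Expanding $(I-\mathcal{PW})^{-1}$ in powers shows that its $(0,0)$ block is $M$.

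Put $\zeta=1+\varepsilon$, with $\varepsilon$ and $c$ small. The $(1,1)$ block in (12) has a bounded inverse, uniformly in $h\in[0,1]$, because $I-(1-h)\mathcal P$ is invertible on $E_1$ for all these $h$. The $(0,1)$ block is $O(c)$ and the $(1,0)$ block is $O(c|\varepsilon|)$. The Schur complement on $E_0$ is therefore the analytic function
$$G(\varepsilon)=\varepsilon(\varepsilon+h)I+c(1+\varepsilon)(I-\varepsilon M)+O(c|\varepsilon|^2+c^2|\varepsilon|).$$
If $|\zeta|>\lambda_h(c)$, then (12) is solvable for every $y_0$, so $G(\varepsilon)$ is invertible. Every small zero of $\det G$ thus satisfies $|1+\varepsilon|\le\lambda_h(c)$.

For (i), put $\varepsilon=ct$. Then $G/c\to(ht+1)I$ locally uniformly in $t$. By Hurwitz's theorem, $\det G$ vanishes at some $t=-1/h+o(1)$.

For (ii), put $\varepsilon=\mathrm i\sqrt c+ct$. Then
$$G/(\mathrm ic^{3/2})=(2t+h/c+1)I-M+O(\sqrt c).$$
Hurwitz's theorem gives a zero at $t=\frac12(m-1-h/c)+o(1)$, uniformly for bounded $h/c$ by compactness. At this zero, $|1+\varepsilon|^2=1-h+c\operatorname{Re}m+o(c)$. ∎

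*Completion of the proof of Theorem 2.* If $M$ is normal, one of its eigenvalues on $\mathbf 1^\perp$ has real part $\gamma$. Apply Lemma 4(i) with $h=L$ and Lemma 4(ii) with $h=\mu$. ∎

The remaining proofs use the following two-agent network. For $|w|\le\delta$, let $\mathcal N(B,w)$ apply $J+w\Pi$ once every $B$ rounds and $I$ in all other rounds. It satisfies Assumption 1 for every starting phase. With a uniformly random phase it satisfies Assumption 3, and its memory matrix is the scalar
$$\frac{B+1}2+\frac{Bw}{1-w}=\frac12+\frac B2\,\frac{1+w}{1-w}.\tag{13}$$
Its mean-square rate is the largest of the rates of the $B$ phases.

*Proof of Theorem 1(b).* By (13), $\mathcal N(B,\delta)$ has memory $\Gamma$. Theorem 2 and part (a) prove the statements for fixed $c/\mu$. The step $c_0=\mu/(\Gamma+2\nu)$ makes the two terms of $r$ equal, and gives the upper bound on $T$.

For the lower bound, we consider three ranges of $c$. If $c\le c_0$, apply Lemma 4(i) with $h=L$. If $c_0\le c\le\mu$, apply Lemma 4(ii) with $h=\mu$. In both ranges $\lambda(c)\ge1-(1+o(1))c_0/L$, uniformly in $c$. If $c\ge\mu$, take $W(k)=J$ and $h=\mu$. Then (3) gives
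$$q_{k+1}-(2-\mu)q_k+(1-\mu+c)q_{k-1}=0,$$
with $q_0$ and $q_1$ arbitrary. The product of the characteristic roots is at least one, so $\lambda(c)\ge1$. ∎

*Proof of Theorem 3.* Run PANDA on $f(x)=\frac h2|x|^2$, and put $\alpha=c/h$. Let $x_0=0$, and let $y_0\perp\mathbf 1$ be a common eigenvector of the $W(k)$ with eigenvalues $w_k$. A complex eigenvector is handled by taking real and imaginary parts. For $k\ge1$, the coefficients of $(x_k,z_k)$ start at a multiple of $(1,1)^T$ and evolve by
$$A(w_k)=\begin{pmatrix}1-\alpha&\alpha\\-\alpha&w_k+\alpha\end{pmatrix}.$$

Suppose that $w_k=w\ne1$ once every $\ell$ rounds and $w_k=1$ otherwise. Since $A(1)^j=I+j\alpha(1,1)^T(-1,1)$, the matrix of one period has characteristic polynomial
$$\varphi(\zeta)=\zeta^2-\big(1+w-\alpha(\ell-1)(1-w)\big)\zeta+w+\alpha(1-w).$$
This matrix maps $(1,1)^T$ to a vector whose coordinates differ by $w-1\ne0$, so the orbit spans the plane. Also, $z_k$ is determined by $x_k$ and $x_{k+1}$. The rate of $x_k$ is therefore at least $|\zeta|^{1/\ell}$ for each root $\zeta$ of $\varphi$.

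First take $h=\mu$ on $\mathcal N(B,-\delta)$. Then
$$\varphi(-1)=2(1-\delta)-\alpha(B-2)(1+\delta).$$
If this is nonpositive, there is a root at or below $-1$. Convergence thus requires
$$c\,(B-2)\chi/2<\mu.\tag{14}$$

Next keep $h=\mu$, take $\ell=1$, and put $\rho=\delta^{1/B}$. If $\alpha\ge1$, the network $W=J$ gives $\varphi(0)\ge1$, so PANDA fails. Suppose that $1-\rho<\alpha<1$. Let $\zeta_0$ be a root of $\zeta^2-(2-\alpha)\zeta+1$, and put $w=(1-\alpha)\zeta_0$. Then $|\zeta_0|=1$, $\varphi(\zeta_0)=0$ and $|w|<\rho$.

For large $n$, $w/\rho$ is a convex combination of the $n$th roots of unity. Let $\bar S$ be the same combination of the powers of the cyclic shift. On the complete graph, $W=(1-\rho)J+\rho\bar S$ satisfies Assumption 1 and has the eigenvalue $w$, so PANDA again fails. Together with (14), this shows that worst-case convergence requires $c\le\mu/H$.

Finally take $h=L$ on $\mathcal N(B,-\delta)$, with $c=O(\mu)$. Then $\alpha\to0$, $\varphi(1)=\alpha B(1+\delta)$ and $\varphi'(1)=1+\delta+O(\alpha)$. There is a root $1-B\alpha+O(\alpha^2)$, so the rate is at least $1-(1+o(1))c/L$. Hence $T_{\rm P}\ge(1-o(1))\kappa H$, and Theorem 1(b) gives the inequality in (a).

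For $B\ge4$ we have $(\Gamma+2)/H\le(B+5)/(B-2)\le9/2$, and the middle expression tends to one as $B\to\infty$. For $B\le3$ we have $H\ge(1+\chi)/2$, so the ratio is at most $4$. For fixed $B$ and $\delta\to1$, both $\Gamma$ and $1/(1-\delta^{1/B})$ are asymptotic to $\tau$. This completes (a).

For (b), use $\mathcal N(3,-\delta)$. By (13), its memory is $\frac12+\frac3{2\chi}\le2$, so Theorem 2 gives $T\le(4+o(1))\kappa$. By (14) and the calculation for $h=L$, we have $T_{\rm P}\ge(1-o(1))\kappa\chi/2$. The limiting ratio is at most $8/\chi\le8(1-\delta)$. ∎

Inequality (14) also shows that the admissible step sizes of PANDA must depend on $B$. The range in Theorem 1 of the arXiv version of [2] omits this dependence.

## 5. Numerical Examples

We evaluate Theorem 2 with $\nu=1$ and $c=\mu/(\gamma+2)$, for which the cost is asymptotically $\kappa(\gamma+2)$. The values below are computed from (2), and are limits as $\kappa\to\infty$ rather than simulation results.

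For independent, identically distributed symmetric weights, $M=(I-\mathbb EW)^{-1}$ on $\mathbf 1^\perp$. The threshold is therefore $\mu(1-\lambda_2(\mathbb EW))$, where $\lambda_2$ is the second largest eigenvalue. This covers the random graph model simulated in [1], which almost surely violates Assumption 1.

The table shows two further comparisons. The first is a ring of $n=20$ agents with cyclic shift $S$. The second is a network that switches between $W=J$ and an outage $W=I$ according to a two-state chain. If outages occupy half the time and have mean length $\ell$, then $\gamma=1+\ell/2$. In every case $M$ is normal.

| Network | $\gamma$ | Threshold $c/\mu$ | Cost$/\kappa$ |
|---|---|---|---|
| Complete graph, $W=J$ | $1$ | $1$ | $3$ |
| Ring, $W=(2I+S+S^T)/4$ | $1/\sin^2(\pi/20)\approx40.9$ | $0.024$ | $42.9$ |
| Ring, $W=(I+S)/2$ | $1$ | $1$ | $3$ |
| Outages, $\ell=2$ | $2$ | $0.5$ | $4$ |
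| Outages, $\ell=100$ | $51$ | $0.020$ | $53$ |

The one-directional ring mixes more slowly than the symmetric ring, with $\delta\approx0.988$ against $0.976$. Eco-PANDA is nevertheless asymptotically as fast on it as on the complete graph. The two outage models have the same mean matrix, yet their thresholds differ by a factor of about $25$.

## 6. Conclusions

We determined the largest step size and the rate of Eco-PANDA for ill-conditioned problems. The network enters the formulas through one number, its memory, whose worst value under joint connectivity is $\frac12+\frac B2\frac{1+\delta}{1-\delta}$. The admissible ratio $c/\mu$ does not vanish as the condition number grows. In this regime, replacing exact local minimization by one gradient step costs at most a factor $9/2$ in worst-case iterations. This bound tends to one on poorly connected networks, and on particular networks the cheaper method is arbitrarily faster.
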